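\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\El}{\underline{E}}
\newcommand{\Eu}{\overline{E}}
\newcommand{\Er}{E_{\mathrm r}}
\newcommand{\Esp}{E_{\mathrm{sp}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Logarithmic Blocklength Threshold for the Slotted Gaussian Interference Channel with Strictly Very Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-user Gaussian interference channel in which user 1 sends one codeword of length $n_1$, while user 2 sends packets of length $n_2\to\infty$ in random slots unknown to transmitter 1. Each packet is decoded from its own slot, and the two error targets are fixed with sum below one. Early decoding of the long message needs $n_2$ proportional to $n_1$. We show that, under strictly very strong interference, the packet length needed for both users to keep their interference-free second-order rates is exactly of order $\log n_1$. In an explicit range of channel parameters the threshold is sharp. It equals $(\log n_1)/(2E)$ for an explicit exponent $E$, and when $n_2\sim\kappa\log n_1$ lies below it, user 1 loses $n_1^{1-\kappa E+o(1)}$ nats. We also find, to second order, the largest packet that keeps user 1 arbitrarily close to its interference-free second-order rate, whenever the cross gain to receiver 2 exceeds one. This result assumes a constant slot activity and $n_2^2\le n_1\le e^{o(n_2)}$, with $n_1$ superpolynomial in $n_2$ if receiver 1 is a bottleneck. Unless the interference is strictly very strong, the packet backs off by a term of order $\sqrt{n_2\log(n_1/n_2)}$, whose coefficient we determine.
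\end{abstract}

\section{Introduction}\label{sec:intro}
Ultra-reliable low-latency communication rarely has a frequency band to itself. Its short packets arrive at unpredictable times and meet the long codewords of broadband users \cite{Kassab,Nikbakht}. A receiver that must decide within one slot sees only a small piece of the interfering codeword. This paper asks how small the piece may be if the interference is to be cancelled at no cost to either user.

For equal blocklengths, Carleial showed that very strong interference does not reduce the capacity of the Gaussian interference channel (GIC) \cite{Carleial}. Le, Tan and Motani showed that it does not affect the dispersions either, provided that Carleial's inequalities are strict \cite{Le}. Exact second-order regions have recently been found for the corner points of the Gaussian multiple-access channel \cite{TanMAC} and for the scalar Gaussian broadcast channel \cite{TanBC}, again with a common blocklength. Unequal deadlines were studied to first order in \cite{Shulman,Langberg}. Second-order inner bounds for broadcasting with unequal blocklengths use either early decoding (ED) of the long message \cite{Lin,Mross} or discrete inputs with single-user decoding \cite{Qiu}. The work closest to ours is that of Dong, Lin, Mross and Jorswieck \cite{Dong}. They apply ED to the GIC with heterogeneous blocklengths and very strong interference, and they ask for a better scheme and a tight outer bound. ED recovers the whole long message from $n_2$ symbols, so it requires $n_2$ to be a constant fraction of $n_1$.

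Cancellation, however, needs only the piece of the long codeword that lies in the current slot. We draw these pieces from an inner codebook whose rate is \emph{above} the capacity of the long user's own link and below what the short user's receiver can resolve. To the intended receiver, such a codebook looks almost Gaussian. This combines concatenation \cite{Forney} with soft covering, for which we use Hayashi's argument \cite{Hayashi} (see \cite{Parizi} for exact exponents of random ensembles). Related ideas are codes with local and global decoding \cite{Ram} and discrete inputs whose interference can be mitigated without decoding \cite{Dytso}. Our converse starts from the theorem of Polyanskiy and Verd\'u that good codes have nearly Gaussian outputs \cite{PV14}. We show that a slot cannot be too close to Gaussian if the short packet in it is decodable at a high enough rate. The converse assumes no inner codebook and no particular decoder.

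Our contributions concern a slotted model in which each packet is decoded from its own slot and the error targets satisfy $\epsilon_1+\epsilon_2<1$.
\begin{itemize}
\item Theorem~\ref{th:loss} bounds the loss of the long user from both sides, for packet rates strictly between the rate of treating interference as noise and the two multiple-access limits. Up to lower-order terms, the loss per symbol is exponentially small in $n_2$. It is governed by a covering exponent and a packing exponent, one for each cross link.
\item Corollary~\ref{cor:threshold} shows that, under strictly very strong interference, the interference-free second-order rates survive down to $n_2$ of order $\log n_1$, and no further. In an explicit parameter range it gives the sharp constant and the exact polynomial order of the loss below the threshold. Outside this range our two constants need not agree.
\item Theorem~\ref{th:second} gives the exact second-order term of the largest packet that a nearly lossless long user can tolerate. It covers every cross gain $a_{21}>1$ to the short user and every cross gain $a_{12}>0$ to the long user. It assumes constant activity and $n_2^2\le n_1\le e^{o(n_2)}$, with $n_1$ superpolynomial in $n_2$ if receiver 1 is a bottleneck.
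\end{itemize}

Section~\ref{sec:model} gives the model and the exponents. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates them, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\emph{Notation}: Logarithms are natural. We write $\sC(x)=\frac12\log(1+x)$, $\sV(x)=\frac{x(x+2)}{2(1+x)^2}$ and $x^+=\max(x,0)$. The Gaussian tail function is $Q$. The density of $\mathcal N(0,vI)$ is $\phi_v$, with $\phi=\phi_1$, and $Z$ is a standard Gaussian vector independent of the inputs. Relative entropy is $D(\cdot\|\cdot)$, differential entropy is $h(\cdot)$, and $*$ denotes convolution.

\section{System Model and Preliminaries}\label{sec:model}
\subsection{System Model}
A block of $n_1=Kn_2$ channel uses consists of $K\ge2$ slots of length $n_2$. User 2 is active in slot $k$ if $A_k=1$, where the $A_k$ are i.i.d.\ Bernoulli with parameter $\alpha\in(0,1]$. The receivers know the $A_k$, and transmitter 1 does not. The vectors received in slot $k$ are
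\begin{align}
Y_{1,k}&=X_{1,k}+\sqrt{a_{12}}\,A_kX_{2,k}+Z_{1,k},\\
Y_{2,k}&=A_kX_{2,k}+\sqrt{a_{21}}\,X_{1,k}+Z_{2,k}.
\end{align}
The noise vectors are standard Gaussian and the messages are uniform. Noises, activities and messages are mutually independent.

\begin{definition}
An $(n_1,n_2,M_1,M_2)$-code consists of:
\begin{itemize}
\item codewords $x_1(m)\in\R^{n_1}$, $1\le m\le M_1$, with $\|x_1(m)\|^2\le n_1P_1$;
\item for each slot $k$, codewords $x_{2,k}(m)\in\R^{n_2}$, $1\le m\le M_2$, with $\|x_{2,k}(m)\|^2\le n_2P_2$;
\item a decoder that observes all $(Y_{1,k},A_k)$ and satisfies $\Pr(\hat m_1\ne m_1)\le\epsilon_1$;
\item for each slot $k$, a decoder that observes $Y_{2,k}$ and satisfies $\Pr(\hat m_{2,k}\ne m_{2,k}\mid A_k=1)\le\epsilon_2$.
\end{itemize}
\end{definition}

The powers, gains and error targets are fixed positive numbers, and $\epsilon_1+\epsilon_2<1$. All limits are taken as $n_2\to\infty$. The numbers $K$ and $\alpha$ may depend on $n_2$.

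\begin{remark}
As in \cite{Dong}, the short decoder observes $n_2$ symbols. In \cite{Dong} the packet is known to occupy the first slot, whereas here it may occupy any slot. Our converse uses both the limited observation and the unknown position. The choice $\alpha=1/K$ gives one packet per block on average, and $\alpha=1$ gives a continuous stream.
\end{remark}

\subsection{Preliminaries}
Without interference, the largest value of $\log M_j$ is $L_j+O(\log n_j)$ \cite{PPV}, where
\begin{equation}\label{eq:Lj}
L_j=n_j\sC(P_j)-\sqrt{n_j\sV(P_j)}\,Q^{-1}(\epsilon_j),\qquad j=1,2.
\end{equation}
This remains an upper bound in our model, since a receiver can simulate the interference.

\begin{definition}
The \emph{loss} $\Gamma(M_2)$ is the infimum of $L_1-\log M_1$ over all $(n_1,n_2,M_1,M_2)$-codes.
\end{definition}

When user 1 sends at rate $\sC(P_1)$, the multiple-access channels at receivers 2 and 1 leave user 2 the rates $R^\circ$ and $\sC(S)$, respectively, where
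\begin{equation}
R^\circ=\sC(a_{21}P_1+P_2)-\sC(P_1),\qquad S=\frac{a_{12}P_2}{1+P_1}.
\end{equation}
The interference is \emph{strictly very strong} if $a_{21}>1+P_2$ and $a_{12}>1+P_1$. Equivalently, both $R^\circ$ and $\sC(S)$ exceed $\sC(P_2)$.

\emph{Covering exponents.} For $P>0$, $\rho=P/(1+P)$ and $\lambda\ge-1$, put
\begin{equation}
\Lambda_P(\lambda)=\frac{\lambda(1+\lambda)\rho}{2(1+\lambda\rho)}-\frac12\log(1+\lambda\rho),
\qquad\text{so that}\qquad
\Lambda_P'(\lambda)=\frac{\lambda\rho(2-\rho+\lambda\rho)}{2(1+\lambda\rho)^2}.
\end{equation}
Then $\Lambda_P''(0)=\sV(P)$, and $\Lambda_P'$ increases strictly from $0$ to $1/2$ on $[0,\infty)$. Unless another power is indicated, $\Lambda$ and $\rho$ refer to $P=P_1$. Let
\begin{equation}
E_\lambda=\lambda\Lambda'(\lambda)-\Lambda(\lambda),\qquad s_\lambda=\frac{(1+\lambda)^2}{1+\lambda\rho}.
\end{equation}
For a packet rate $R_2<R^\circ$, put $\Delta=R^\circ-R_2$ and define $u_0>1$ by $\sC(u_0P_1)=\sC(P_1)+\Delta$. The covering exponents are
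\begin{equation}\label{eq:Ec}
\El_c=\max_{0\le\lambda\le1}\{\lambda\Delta-\Lambda(\lambda)\},\qquad
\Eu_c=\min\Big\{E^\star,\ u_0-\tfrac12+\sC(P_1)\Big\}.
\end{equation}
Here $E^\star=E_\lambda$ if $\Lambda'(\lambda)=\Delta$ has a solution $\lambda>0$ with $s_\lambda<a_{21}$, and $E^\star=\infty$ otherwise. If this solution also satisfies $\lambda\le1$, then $\El_c=\Eu_c=E_\lambda$, because $E_\lambda\le\Delta<1/2$.

\emph{Packing exponents.} Consider codes of length $n$ and size $M$ for the point-to-point Gaussian channel with SNR $S$ and a maximal power constraint. Let $\epsilon^*(M)$ be their least average error probability. Let $\bar\epsilon(M)$ be the mean maximum-likelihood error probability when the codewords are independent and uniform on the power sphere. If $\log M=nR_2+o(n)$ and $0<R_2<\sC(S)$, then by \cite{Shannon}
\begin{equation}\label{eq:shannon}
e^{-n\Esp-o(n)}\le\epsilon^*(M)\le\bar\epsilon(M)\le e^{-n\Er+o(n)}.
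\end{equation}
With $\sin\vartheta=e^{-R_2}$, $0<\vartheta<\pi/2$ and $g_0=\frac12(\sqrt S\cos\vartheta+\sqrt{S\cos^2\vartheta+4})$, the sphere-packing exponent is
\[
\Esp=\tfrac S2-\tfrac12\sqrt S\,g_0\cos\vartheta-\log(g_0\sin\vartheta).
\]
The random-coding exponent $\Er>0$ equals $\Esp$ for $R_2\ge R_{\rm cr}=\frac12\log\big(\frac12+\frac S4+\frac12\sqrt{1+S^2/4}\big)$, and it continues with slope $-1$ below $R_{\rm cr}$. We also use the moderate deviations theorem \cite{PV10}: if $t\to\infty$ and $t=o(\sqrt n)$, then
\begin{equation}\label{eq:md}
\log M=n\sC(S)-t\sqrt{n\sV(S)}\quad\text{implies}\quad\epsilon^*(M)=e^{-(1+o(1))t^2/2}.
\end{equation}

\section{Main Results}\label{sec:main}
We first bound the loss of the long user at a given packet rate. No relation between the blocklengths is assumed beyond $K\ge2$.

\begin{theorem}\label{th:loss}
Let $\log M_2=n_2R_2+o(n_2)$, where $R_2\le\sC(P_2)$ and
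\[
\sC\Big(\frac{P_2}{1+a_{21}P_1}\Big)<R_2<\min\{R^\circ,\sC(S)\}.
\]
Then
\begin{equation}\label{eq:lower}
\Gamma(M_2)\ge n_1e^{-o(n_2)}\big(e^{-n_2\Eu_c}+\alpha e^{-n_2\Esp}\big)-O(\sqrt{n_1n_2}).
\end{equation}
If in addition $\log M_2\le L_2-4\log n_2$, then
\begin{equation}\label{eq:upper}
\Gamma(M_2)\le n_1e^{o(n_2)}\big(e^{-n_2\El_c}+\alpha e^{-n_2\Er}\big)+o(\sqrt{n_1}).
\end{equation}
\end{theorem}

At $R_2=\sC(P_2)$, this shows how unequal the blocklengths may be before the interference starts to cost second-order rate.

\begin{corollary}\label{cor:threshold}
Let the interference be strictly very strong, let $M_2=\lfloor e^{L_2}n_2^{-4}\rfloor$, and let $n_2/\log n_1\to\kappa\in[0,\infty]$. Evaluate the exponents at $R_2=\sC(P_2)$, where $u_0=a_{21}/(1+P_2)$. Assume one of the following two cases:
\begin{itemize}
\item $\alpha\le n_1^{-1/2}$, in which case put $\El=\El_c$ and $\Eu=\Eu_c$;
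\item $\alpha$ is constant, in which case put $\El=\min\{\El_c,\Er\}$ and $\Eu=\min\{\Eu_c,\Esp\}$.
\end{itemize}
Both $\El$ and $\Eu$ are positive and finite, and the following hold.
\begin{enumerate}
\item If $\kappa>1/(2\El)$, then $\Gamma(M_2)=o(\sqrt{n_1})$. Both users attain their interference-free second-order rates.
\item If $\kappa<1/(2\Eu)$, then $\Gamma(M_2)\ge n_1^{1-\kappa\Eu-o(1)}$, which is of larger order than $\sqrt{n_1}$.
\item Suppose that $P_2\ge1/2$ and
\begin{equation}\label{eq:range}
\sC\Big(\frac{a_{21}P_1}{1+P_2}\Big)-\sC(P_1)\le\frac{\rho}{(1+\rho)^2}.
\end{equation}
If $\alpha$ is constant, suppose also that $\sC(P_2)\ge R_{\rm cr}$ or $\Er\ge\El_c$. Then $\El=\Eu=:E$, the threshold $\kappa=1/(2E)$ is sharp, and
\[
\Gamma(M_2)=n_1^{1-\kappa E+o(1)}\qquad\text{for }\kappa<1/(2E).
\]
\end{enumerate}
\end{corollary}

Thus, in the range of part 3, the order of the long user's back-off moves continuously from $\sqrt{n_1}$ to $n_1^{1-o(1)}$ as the packets get shorter. The next theorem protects the long user and determines the back-off of the short one. It has no restriction like \eqref{eq:range}.

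\begin{theorem}\label{th:second}
Let $a_{21}>1$ and $a_{12}>0$, and let $\alpha$ and $\delta>0$ be constants. Let $M_2^*$ be the largest $M_2$ with $\Gamma(M_2)\le\delta\sqrt{n_1}$. Assume that $n_2^2\le n_1\le e^{o(n_2)}$. If $\sC(S)\le\min\{\sC(P_2),R^\circ\}$, assume also that $\log n_1/\log n_2\to\infty$. Then
\begin{equation}\label{eq:second}
\begin{aligned}
\log M_2^*=\min\Big\{&\,n_2\sC(P_2)-\sqrt{n_2\sV(P_2)}\,Q^{-1}(\epsilon_2)+O(\log n_2),\\
&\,n_2R^\circ-(1+o(1))\sqrt{n_2\sV(P_1)\log(n_1/n_2)},\\
&\,n_2\sC(S)-(1+o(1))\sqrt{n_2\sV(S)\log(n_1/n_2)}\Big\}.
\end{aligned}
\end{equation}
\end{theorem}

The proofs are in Appendix~\ref{app:final}, and they rest on the following picture. The long user's loss accumulates over the slots and has two sources. First, the inner codebook must be small enough for receiver 2, so its output at receiver 1 is not exactly Gaussian. This covering loss is paid in every slot, since any slot may be active. Second, receiver 1 occasionally fails to resolve a short packet. This packing loss is paid in the active slots only. The thresholds are reached when the accumulated loss is of order $\sqrt{n_1}$.

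For large $n_2$, the first term of \eqref{eq:second} is the minimum exactly when the interference is strictly very strong. Otherwise, including on Carleial's boundary, the leading back-off of the short user does not depend on its error target. In the second term it is set by the dispersion $\sV(P_1)$ of the \emph{other} user.

\section{Numerical Results}\label{sec:num}
We evaluate the formulas for $P_1=P_2=10$. The numbers are asymptotic constants, not finite-length simulations.

\subsection{Latency Reduction}
Let $a_{12}>11$ and $\alpha\le n_1^{-1/2}$. The threshold is then sharp for $11<a_{21}\le18.8$. Table~\ref{tab} compares it with ED. When user 1 operates at capacity, the ED condition of \cite{Dong} requires $n_2/n_1$ to be at least $\sC(P_1)/\sC(u_0P_1)$ in the limit.

\begin{table}[ht]
\centering
\caption{Required packet length for $P_1=P_2=10$ (rounded values)}\label{tab}
\begin{tabular}{ccccc}
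\toprule
$a_{21}$&ED: least $n_2/n_1$&$\El_c$&Necessary $n_2/\log n_1$&Sufficient $n_2/\log n_1$\\
\midrule
12.14&0.96&0.00219&229&229\\
13.66&0.92&0.0115&43.4&43.4\\
15.76&0.88&0.0360&13.9&13.9\\
18.8&0.83&0.096&5.2&5.2\\
35&0.69&0.394&0.13&1.27\\
65&0.59&0.696&0.076&0.72\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Second-order Rate}
On the boundary $a_{21}=11$, with $a_{12}>11$, constant $\alpha$ and $n_2^2\le n_1\le e^{o(n_2)}$, Theorem~\ref{th:second} gives a back-off of about $0.704\sqrt{n_2\log(n_1/n_2)}$ nats. For any fixed $a_{21}>11$, the back-off is instead about $0.704\sqrt{n_2}\,Q^{-1}(\epsilon_2)$ nats.

\section{Conclusion}\label{sec:concl}
In the slotted GIC with strictly very strong interference, a packet length of order $\log n_1$ is what it takes to cancel a long codeword at no second-order cost. We found the sharp constant in an explicit parameter range. For $a_{21}>1$ and the blocklengths of Theorem~\ref{th:second}, we also found the second-order size of the largest admissible packet. We have not determined the threshold constant in general, and our bounds on it are far apart for large $a_{21}$. The blocklength ranges excluded from Theorem~\ref{th:second} also remain open, as does the case of a short decoder that listens to earlier slots.

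\appendices
\section{The Achievability Bound}\label{app:ach}
In all appendices we write
\[
N=n_1,\quad n=n_2,\quad a=a_{21},\quad b=a_{12},\quad q=\phi_{1+P_1},\quad \Xi=nR^\circ-\log M_2,
\]
and $n$ is large. The letter $c$ denotes a large constant that may change between occurrences. It depends only on the fixed parameters, and not on $K$, $\alpha$ or the code.

\subsection{Three Elementary Facts}
Let $\imath_P(x;y)=\log\frac{\phi(y-x)}{\phi_{1+P}(y)}$ and $\imath=\imath_{P_1}$. With $\rho=P/(1+P)$, direct expansion and a Gaussian integral give, for $\lambda\ge-1$,
\begin{align}
\imath_P(x;x+z)&=n\sC(P)+\tfrac{1-\rho}2\|x\|^2+(1-\rho)\langle x,z\rangle-\tfrac\rho2\|z\|^2,\label{eq:dens}\\
\log\E\,e^{\lambda\imath_P(x;x+Z)}&=\lambda n\sC(P)+n\Lambda_P(\lambda)+\frac{\lambda(1+\lambda)(1-\rho)}{2(1+\lambda\rho)}\big(\|x\|^2-nP\big).\label{eq:mgf}
\end{align}

Second, let $\Theta$ be uniform on the unit sphere. Uniformly for $P$ and $v$ in compact subsets of $(0,\infty)$,
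\begin{equation}\label{eq:shell}
\text{the density of }\sqrt{nP}\,\Theta+\sqrt v\,Z\text{ is at most }c\sqrt n\,\phi_{P+v}.
\end{equation}
This is a weak form of a standard bound (cf.\ \cite{PPV}). To prove it, note that the density of $r\Theta+\sqrt vZ$ is $\phi_v(y)e^{-r^2/(2v)}\E\cosh(r\langle y,\Theta\rangle/v)$. Raising $r^2$ by at most one lowers it by a factor of at most $e^{1/(2v)}$. Averaging it over $r^2\sim P\chi_n^2$ gives $\phi_{P+v}$, and $\Pr(nP\le r^2\le nP+1)\ge1/(c\sqrt n)$.

Third, for a law $\mu$ on $\R^n$ we always write $p=\mu*\phi$, $\ell=\log(p/q)$ and $D=D(p\|q)$. Then
\begin{equation}\label{eq:ell}
\E_p(\ell-1)^+\le D,\qquad \E_p\,e^{\min(\ell,1)}\le1+6D.
\end{equation}
Indeed, $D=\int q\,\psi(p/q)$ with $\psi(x)=x\log x-x+1$. We have $x(\log x-1)^+\le\psi(x)$ and $x\min(x,e)-2x+1\le6\psi(x)$. The latter follows from $\psi''\ge1/e$ on $(0,e]$ and $\psi(x)\ge1+x-e$ on $[e,\infty)$.

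\subsection{The Bound}
Let $\bar H$ be the conditional entropy of the message given the output and the codebook, for the random spherical code of size $M_2$ at SNR $S$. If $\log M_2=nR_2+o(n)$ with $0<R_2<\sC(S)$, then Fano's inequality and \eqref{eq:shannon} give
\begin{equation}\label{eq:H1}
\bar H\le e^{-n\Er+o(n)}.
\end{equation}
For a second bound, apply Jensen's inequality to the wrong codewords, then \eqref{eq:shell}, and then $\log(1+x)\le x^\lambda/\lambda$ and \eqref{eq:mgf}. For $0<\lambda\le1$ and $\|x\|^2=nS$, this yields
\begin{equation}\label{eq:H2}
\bar H\le\E\log\big(1+c\sqrt nM_2e^{-\imath_S(x;x+Z)}\big)\le\frac{(c\sqrt nM_2)^\lambda}{\lambda}\,e^{-\lambda n\sC(S)+n\Lambda_S(-\lambda)}.
\end{equation}

\begin{proposition}\label{prop:ach}
There is a constant $c$ with the following property. Let $\Xi\ge0$, $0<\lambda\le1$ and $(\log n)^{1/4}\le\omega\le n^{1/4}$, and put
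\begin{equation}\label{eq:Dbar}
\bar D=\lambda^{-1}\exp\big(-\lambda\Xi+n\Lambda(\lambda)+c\lambda\omega\sqrt n\big).
\end{equation}
Suppose that $\bar D+\bar H=o(n)$ and
\begin{equation}\label{eq:shortcond}
Q\bigg(\frac{n\sC(P_2)-\log M_2-3\log n}{\sqrt{n\sV(P_2)}}\bigg)+\frac c{\omega^2}\le\epsilon_2.
\end{equation}
Then, for each fixed $\theta\in(0,\epsilon_1)$ and large $n$, there is a code with
\begin{equation}\label{eq:achM1}
\log M_1\ge N\sC(P_1)-\sqrt{N\sV(P_1)}\,Q^{-1}(\epsilon_1-\theta)-\frac c\theta\big(K\bar D+\alpha K\bar H+\log N\big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: the law of one slot.} Let $J=\lfloor\exp(n\sC(P_1)+\Xi-c_0\omega\sqrt n)\rfloor$, with a constant $c_0$ chosen in Step 2. Draw directions $\Theta_1,\dots,\Theta_J$ uniformly from the unit sphere and $M_2$ short codewords $x_2(m)$ uniformly from the sphere of radius $\sqrt{nP_2}$, all independently. These two codebooks serve every slot.

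Call a radius $r$, or a vector of that norm, \emph{typical} if $|r^2-nP_1|\le\omega\sqrt n$. Let $r^2\sim P_1\chi_n^2$. If $r$ is typical, put $X=r\Theta_j$ with $j$ uniform. Otherwise let $X$ be uniform on the sphere of radius $r$. Let $\mu$ be the law of $X$ given the codebooks. Under $\mu$, the energy $\|X\|^2$ is exactly $P_1\chi_n^2$. The average of $\mu$ over the codebooks is exactly $\mathcal N(0,P_1I)$.

Write $p=p_0+J^{-1}\sum_jw_j$. Here $p_0$ is the contribution of atypical radii, and $w_j(y)=\E_r[\phi(y-r\Theta_j);\,r\text{ typical}]$. We have $\E p=q$ and $\E[p\mid\Theta_j]\le q+w_j/J$. By Jensen's inequality, $\E\int p_0\log(p/q)\le0$, and
\[
\E D\le\E\int w_1\log\Big(1+\frac{w_1}{Jq}\Big)\le\frac1{\lambda J^\lambda}\,\E\int\frac{w_1^{1+\lambda}}{q^\lambda}
\le\frac1{\lambda J^\lambda}\max_{x\text{ typical}}\E\,e^{\lambda\imath(x;x+Z)}\le\bar D.
\]
The third inequality uses the convexity of $w\mapsto w^{1+\lambda}$, and the last uses \eqref{eq:mgf}.

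For fixed codebooks, let $H$ be the conditional entropy of the short message $m$ given $X+\sqrt b\,x_2(m)+Z$. Hiding the directions can only increase the average of $H$, and it makes $X+Z$ Gaussian. Hence $\E H\le\bar H$.

\emph{Step 2: the short decoder.} Let $\mathcal R$ be the set of multiples of $1/n$ that lie within $1/n$ of a typical radius. Then $|\mathcal R|\le c\omega n$. On observing $y$, say that a triple $(j,\hat r,m)$ with $\hat r\in\mathcal R$ \emph{passes} if
\begin{align}
\imath_{P_2}\big(x_2(m);\,y-\sqrt a\,\hat r\Theta_j\big)&>\log M_2+3\log n,\label{eq:testA}\\
\|y-\sqrt a\,\hat r\Theta_j-x_2(m)\|^2&\le n+\omega\sqrt n.\label{eq:testB}
\end{align}
The decoder outputs the message of a passing triple if there is one. Let $\varepsilon(x)$ be its error probability given $X=x$. Let $\varepsilon_0=\Pr(\imath_{P_2}(x_2;x_2+Z)\le\log M_2+3\log n)$, which is the same for all $x_2$ on the power sphere. By the Berry--Esseen theorem, $\varepsilon_0$ is within $c/\sqrt n$ of the $Q$-term in \eqref{eq:shortcond}. Put $\varepsilon'(x)=(\varepsilon(x)-\varepsilon_0)^+$. We claim that
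\begin{equation}\label{eq:eprime}
\E\int\varepsilon'\,d\mu\le c\omega^{-2}.
\end{equation}

By Chebyshev's inequality, $X$ is atypical with probability at most $c\omega^{-2}$. For typical $X=r\Theta_j$, consider the triple with the true $j$, the true $m$ and the $\hat r$ nearest to $r$. Rounding shifts the noise by a vector of norm at most $\sqrt a/n$, which changes probabilities by at most $c/n$. So this triple fails with conditional probability at most $\varepsilon_0+c\omega^{-2}$.

It remains to treat triples with a wrong message, averaging over the codebooks. If $j$ is the true index, then by \eqref{eq:shell} and Markov's inequality each such triple satisfies \eqref{eq:testA} with probability at most $c\sqrt n/(M_2n^3)$. Their total contribution is at most $c/n$.

If $j$ is wrong, then $\Theta_j$ and $x_2(m)$ are independent of $y$. Except with probability $c\omega^{-2}$, we have $\|y\|^2\ge n(1+aP_1+P_2)-\omega\sqrt n$. For such $y$, Markov's inequality and two applications of \eqref{eq:shell} bound the probability of \eqref{eq:testB} by
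\[
(2\pi e)^{n/2}e^{\omega\sqrt n/2}\,cn\,\phi_{1+P_2+a\hat r^2/n}(y)\le\exp\big(-n\sC(aP_1+P_2)+c\omega\sqrt n\big).
\]
There are at most $JM_2|\mathcal R|$ such triples, and $JM_2\le\exp(n\sC(aP_1+P_2)-c_0\omega\sqrt n)$. For large $c_0$, their total contribution is at most $e^{-\sqrt n}$. This proves \eqref{eq:eprime}.

By Markov's inequality, we can now fix both codebooks so that $D\le4\bar D$, $H\le4\bar H$ and $\int\varepsilon'\,d\mu\le c\omega^{-2}$.

\emph{Step 3: the long code.} Draw $M_1$ codewords independently from $\mu^K$ conditioned on
\[
\mathcal S=\{x:NP_1-1\le\|x\|^2\le NP_1\}.
\]
Under $\mu^K$ the energy is $P_1\chi_N^2$, so $\mu^K(\mathcal S)\ge1/(c\sqrt N)$. Given any one slot, $\mathcal S$ has probability at most $c/\sqrt N$, because $N-n\ge N/2$. Therefore the law of each slot after conditioning is at most $c\mu$.

Let $T_k=\sqrt b\,A_kx_2(m_{2,k})$. Receiver 1 looks for a unique codeword $x$ for which
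\[
\Psi(x;y)=\sum_{k=1}^K\log\frac{\E[\phi(y_k-x_k-T_k)\mid A_k]}{\E[p(y_k-T_k)\mid A_k]}
\]
exceeds $\log M_1+\log N$. For every $y$ and every activity pattern, $e^{\Psi(\cdot;y)}$ has mean one under $\mu^K$. So some wrong codeword passes with probability at most $c/\sqrt N$.

For the transmitted codeword $X$, keep only the true short message in each numerator. With $U_k=X_k+Z_{1,k}$, this gives
\[
\Psi(X;Y_1)\ge\sum_k\big[\imath(X_k;U_k)-\min(\ell(U_k),1)-(\ell(U_k)-1)^+-\zeta_k\big],
\]
where
\[
\zeta_k=A_k\log\frac{\sum_mp(Y_{1,k}-\sqrt b\,x_2(m))}{p(U_k)}\ge0.
\]
When $X_k\sim\mu$, the mean of $\zeta_k$ is $\alpha H$. We bound the sums as follows.
\begin{itemize}
\item By \eqref{eq:ell} and Chernoff's bound, $\sum_k\min(\ell(U_k),1)$ exceeds $6KD+\log N$ with probability at most $1/N$ under $\mu^K$. After conditioning, this probability is at most $c/\sqrt N$.
\item By \eqref{eq:ell}, the bound on the slot laws and Markov's inequality, $\sum_k[(\ell(U_k)-1)^++\zeta_k]$ exceeds $(c/\theta)K(D+\alpha H)$ with probability at most $\theta/2$.
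\item By \eqref{eq:dens} in dimension $N$ and rotation invariance, $(\sum_k\imath(X_k;U_k)-N\sC(P_1))/\sqrt{N\sV(P_1)}$ is asymptotically standard normal, uniformly over $X\in\mathcal S$.
\end{itemize}
Hence the mean error probability is at most $\epsilon_1-\theta/2+o(1)$ for a size $M_1$ satisfying \eqref{eq:achM1}.

Finally, $\log M_1\ge N\sC(P_1)/2$. By Hoeffding's inequality, with probability at least $1-Ke^{-2M_1/n^2}\to1$, the average of $\varepsilon'$ over the $k$th slots of the codewords is at most $c\omega^{-2}+1/n$ for every $k$. Some long codebook has this property and error probability at most $\epsilon_1$. By \eqref{eq:shortcond}, it also meets every short error constraint.
\end{IEEEproof}

\section{The Converse Bounds}\label{app:conv}
Fix an arbitrary code, and put $\eta=(1-\epsilon_1-\epsilon_2)/4$ and $B=nbP_2$.

\subsection{Reduction to Single Slots}
\begin{lemma}\label{lem:red}
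Fix an activity pattern under which some, possibly randomized, decoder of user 1 has average error probability at most $\epsilon_1+\eta$. Then there is a subcode of the long code with the following properties when $X_1$ is uniform on it. In every slot, the short decoder is correct with probability at least $2\eta$ if a packet is sent. Moreover, under the fixed pattern, the gaps
\[
G_k=\E\,\imath(X_{1,k};X_{1,k}+Z)-I(X_{1,k};Y_{1,k})
\]
satisfy $G_k\ge D_k:=D(P_{X_{1,k}+Z}\|q)$ and
\begin{equation}\label{eq:sumG}
\sum_kG_k\le N\sC(P_1)-\log M_1+c\sqrt{Nn}.
\end{equation}
If no slot of the pattern is active, $\sqrt{Nn}$ may be replaced by $\sqrt N$.
\end{lemma}

\begin{IEEEproof}
Keep the messages that are decoded correctly with probability at least $\eta$. Their fraction is at least $1-\epsilon_1-2\eta=\epsilon_2+2\eta$, which gives the claim on the short decoders. The bound $G_k\ge D_k$ follows from $\E\,\imath=I(X_{1,k};X_{1,k}+Z)+D_k$ and data processing.

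We use Augustin's converse in the form of \cite[Cor.~3]{PV14}. Consider a deterministic encoder with $M$ equiprobable messages and maximal error probability at most $1-\eta$. If $\log(dP_{Y|X=x}/dP_Y)(Y)$ has conditional variance at most $\Sigma$ for each codeword $x$, then
\[
\log M\le I(X;Y)+\sqrt{2\Sigma/\eta}+\log(2/\eta).
\]
The channel is memoryless across slots, so $I(X_1;Y_1)\le\sum_kI(X_{1,k};Y_{1,k})$. By \eqref{eq:dens} and the power constraint, this sum is at most $N\sC(P_1)-\sum_kG_k$. It remains to show that $\Sigma\le cNn$, and that $\Sigma\le cN$ for the empty pattern.

Let $T=(T_1,\dots,T_K)$ be the interference at receiver 1, and let $U=T+Z$. The blocks $T_k$ are independent, with $\|T_k\|^2\le B$. For a bounded random vector $W$, the function $f_W(y)=\log\E\,e^{\langle y,W\rangle-\|W\|^2/2}$ is convex with Lipschitz constant $\max\|W\|$. Given $X_1=x$, the information density is
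\[
\langle x,U\rangle+\tfrac12\|x\|^2+f_T(U)-f_{X_1+T}(x+U).
\]
Up to signs and a constant, it is a sum of three convex $c\sqrt N$-Lipschitz functions of $U$. Let $f$ be one of them. The Gaussian Poincar\'e inequality gives $\mathrm{Var}[f(T+Z)\mid T]\le cN$, which settles the empty pattern. In general, let $\bar f(t)=\E f(t+Z)$, and let $T^{(k)}$ be $T$ with block $k$ resampled. The Efron--Stein inequality and convexity give
\[
\mathrm{Var}\,\bar f(T)\le\sum_k\E\big[(\bar f(T)-\bar f(T^{(k)}))^+\big]^2\le4B\sum_k\E\|\nabla_k\bar f(T)\|^2\le cNn.
\]
The law of total variance completes the proof.
\end{IEEEproof}

\subsection{The Packing Loss}
\begin{lemma}\label{lem:pack}
In Lemma~\ref{lem:red}, every active slot has $G_k\ge\epsilon^*(\lceil M_2/c\rceil)/(cn^2)$.
\end{lemma}

\begin{IEEEproof}
Drop the slot index, and write $X\sim\mu$ for the long user's signal and $T=\sqrt b\,X_2$. Let $\mathcal I(s)=I(T;\sqrt s\,T+Z)$, and let $\mathcal M(s)$ be the minimum mean squared error of estimating $T$ in this channel. Put $\mathcal M_0=\mathcal M(1-\rho)$, which corresponds to noise variance $1+P_1$.

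It is known that $\mathcal I'=\mathcal M/2$ \cite{GSV} and that $\mathcal M'=-\E\operatorname{tr}(\Phi^2)$, where $\Phi$ is the posterior covariance matrix \cite{PP}. Since $\operatorname{tr}\Phi\le B$, we have $\mathcal M'\ge-B\mathcal M$. Therefore
\begin{equation}\label{eq:immse}
\mathcal I(1)-\mathcal I(1-\rho)\ge\frac{\mathcal M_0}{2B}(1-e^{-B\rho})\ge\frac{\mathcal M_0}{4B}.
\end{equation}

Let $\bar p=P_T*q$ and $g(z)=\E_T\log\frac{q(z)}{\bar p(z+T)}$, so that $\E_qg=\mathcal I(1-\rho)$. We have
\[
I(X;Y_1)=h(Y_1)-h(Z)-\mathcal I(1),\qquad h(Y_1)\le-\E\log\bar p(Y_1)=-\E_p\log q+\E_pg.
\]
Since $\E\,\imath=-\E_p\log q-h(Z)$, it follows that $G\ge\mathcal I(1)-\E_pg$.

Let $\hat T(\cdot)$ be the posterior mean of $T$ under additive noise with density $q$. Then $(1+P_1)\nabla g(z)=\E_T[T-\hat T(z+T)]$. Hence $\xi=(1+P_1)\|\nabla g\|^2$ satisfies $\xi\le4B$ and $\E_q\xi\le\mathcal M_0$. The Maurey--Pisier inequality \cite{Pisier} states that
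\[
\E_q\,e^{t(g-\E_qg)}\le\E_q\,e^{\pi^2t^2\xi/8}.
\]
Take $t=1/(20B)$. Using $e^x\le1+2x$ on $[0,1]$, the logarithm of the right side is at most $\frac52t^2\mathcal M_0$. The Donsker--Varadhan inequality then gives
\[
\E_pg-\E_qg\le20BD+\frac{\mathcal M_0}{8B}.
\]
With \eqref{eq:immse}, we get $G\ge\mathcal M_0/(8B)-20BD$. Since also $G\ge D$, we conclude that $G\ge\mathcal M_0/(cn^2)$.

It remains to bound $\mathcal M_0$. In the original code, at least $2\eta M_2$ short messages are each decoded correctly with probability at least $2\eta$. Call them good. Absorb the interference into the short decoder, which becomes a randomized decoder for the channel $x\mapsto x+Z$. If $m$ is good and $\|x_2(m)-x\|\le1$, the Cauchy--Schwarz inequality gives
\[
(2\eta)^2\le e\cdot\Pr(\hat m=m\mid\text{input }x).
\]
So a unit ball contains the codewords of at most $e/(4\eta^2)$ good messages. Greedy selection gives a subcode of size $\lceil M_2/c\rceil$ with minimum distance above one. On this subcode, an estimate within $\sqrt b/2$ of $T$ identifies the message. Thus $\mathcal M_0\ge c^{-1}(b/4)\,\epsilon^*(\lceil M_2/c\rceil)$.
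\end{IEEEproof}

If $\alpha K\ge c$, Chebyshev's inequality shows that some pattern has at least $\alpha K/2$ active slots and error probability at most $\epsilon_1+\eta$. Lemmas~\ref{lem:red} and~\ref{lem:pack} then give
\begin{equation}\label{eq:C2}
N\sC(P_1)-\log M_1\ge\frac{\alpha K}{cn^2}\,\epsilon^*(\lceil M_2/c\rceil)-c\sqrt{Nn}.
\end{equation}
If $\alpha K<c$, then \eqref{eq:C2} follows from the single-user converse.

\subsection{The Covering Loss}
A decoder that simulates the activities and the short packets has error probability at most $\epsilon_1$ under the empty pattern. Lemma~\ref{lem:red} therefore gives a subcode for which all short decoders succeed with probability at least $2\eta$, and
\begin{equation}\label{eq:C1}
\sum_kD_k\le N\sC(P_1)-\log M_1+c\sqrt N.
\end{equation}

The next three lemmas concern one slot. They share the following assumptions: $X\sim\mu$ is the long user's signal, the short decoder succeeds with probability at least $2\eta$, and $D\le d$ for a constant $d$. Other constants may depend on $d$. Let $p_u$ be the density of $\sqrt u\,X+Z$, and let
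\[
\jmath_u=\log\frac{\phi(Z)}{p_u(\sqrt u\,X+Z)}
\]
be the information density of $\mu$ at gain $u$.

\begin{lemma}\label{lem:spec}
For each $u\in(0,a]$, with probability at least $\eta$,
\begin{equation}\label{eq:spec}
\big|\|X\|^2-nP_1\big|\le c\sqrt n\qquad\text{and}\qquad\jmath_u\le n\sC(P_1)+\Xi+c\sqrt n.
\end{equation}
The constant $c$ does not depend on $u$.
\end{lemma}

\begin{IEEEproof}
Write $O_P(\sqrt n)$ for a quantity that is bounded by $c\sqrt n$ outside an event of any prescribed small probability, with $c$ depending also on that probability. By data processing, an event of probability $\beta$ under $q\times P_{X_2}$ has probability at most $(d+\log2)/\log(1/\beta)$ under $p\times P_{X_2}$. Hence
\[
\|X+Z\|^2=n(1+P_1)+O_P(\sqrt n),\qquad\langle X+Z,X_2\rangle=O_P(\sqrt n).
\]
In particular $\|X\|=O_P(\sqrt n)$, so $\langle X,Z\rangle$, $\langle X_2,Z\rangle$ and $\|Z\|^2-n$ are all $O_P(\sqrt n)$. It follows that $\|X\|^2=nP_1+O_P(\sqrt n)$ and $\langle X,X_2\rangle=O_P(\sqrt n)$. With $v=1+aP_1+P_2$, the output $Y_2=X_2+\sqrt aX+Z$ therefore satisfies $\|Y_2\|^2\le nv+O_P(\sqrt n)$.

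Given the message $m$, the density of $Y_2$ is $p_a(\cdot-x_2(m))$. Summing over the decoding sets, as in \cite{VH}, gives
\[
\Pr\big(\hat m=m,\ p_a(Y_2-X_2)\le e^{-\sqrt n}M_2\,\phi_v(Y_2)\big)\le e^{-\sqrt n}.
\]
So, with probability at least $2\eta-e^{-\sqrt n}$,
\[
\jmath_a\le\log\frac{\phi(Z)}{\phi_v(Y_2)}-\log M_2+\sqrt n\le n\sC(P_1)+\Xi+O_P(\sqrt n).
\]
For $u<a$, realize the observation at gain $u$ as a degraded version of the one at gain $a$. Integrating over $X$ first shows that $\E\,e^{\jmath_u-\jmath_a}=1$. Thus $\jmath_u\le\jmath_a+\sqrt n$ except with probability $e^{-\sqrt n}$. Allowing total probability $\eta/2$ for the $O_P$ terms proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:tilt}
There is a constant $c_1$ such that, if $\lambda>0$, $s_\lambda\le a$ and $n\Lambda'(\lambda)\ge\Xi+c_1\sqrt n$, then
\[
D\ge c^{-1}\sqrt n\,\exp\big(-nE_\lambda-c\lambda\sqrt n\big).
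\]
\end{lemma}

\begin{IEEEproof}
Since $s_\lambda\ge1+\lambda$, we have $\lambda\le a-1$, and all constants below are uniform in $\lambda$. Consider the tilted channel whose density is proportional to $\phi(y-x)e^{\lambda\imath(x;y)}$. By \eqref{eq:dens}, its output is
\[
\tilde Y=\frac{1+\lambda}{1+\lambda\rho}X+\frac Z{\sqrt{1+\lambda\rho}}=\frac{\sqrt{s_\lambda}\,X+Z}{\sqrt{1+\lambda\rho}}.
\]
Its information density is therefore $\jmath_{s_\lambda}$. Suppose that $\|x\|^2=nP_1+O(\sqrt n)$. Differentiating \eqref{eq:mgf} shows that, given $X=x$, the variable $\imath(x;\tilde Y)$ has mean $n\sC(P_1)+n\Lambda'(\lambda)+O(\sqrt n)$ and variance $O(n)$. Also, integrating over $X$ first gives
\[
\E\bigg[\frac{\phi(\tilde Y-X)}{p(\tilde Y)}\,e^{-\jmath_{s_\lambda}}\bigg]=1.
\]
Hence $\ell(\tilde Y)\ge\imath(X;\tilde Y)-\jmath_{s_\lambda}-\sqrt n$ except with probability $e^{-\sqrt n}$.

Combine these facts with Lemma~\ref{lem:spec}. For large $c_1$, the pair $(X,\tilde Y)$ lies with probability at least $\eta/2$ in the set $\mathcal E$ of pairs $(x,y)$ with
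\[
\big|\|x\|^2-nP_1\big|\le c\sqrt n,\qquad\imath(x;y)\le n\sC(P_1)+n\Lambda'(\lambda)+c\sqrt n,\qquad\ell(y)\ge\sqrt n.
\]
By \eqref{eq:mgf}, the ratio of the true channel density to the tilted one is at least $\exp(-nE_\lambda-c\lambda\sqrt n)$ on $\mathcal E$. Finally, \eqref{eq:ell} gives $D\ge(\sqrt n-1)\Pr((X,X+Z)\in\mathcal E)$, which proves the lemma.
\end{IEEEproof}

Since $\Lambda'<1/2$, tilting cannot handle large cross gains. The next lemma gives a finite exponent for all of them. It shows that a deviation from Gaussianity that is visible at gain $u$ leaves at least an exponentially small trace at gain one.

\begin{lemma}\label{lem:deconv}
Fix $u\in(1,a]$. There is a constant $c_1$ such that, if $n\sC(uP_1)\ge n\sC(P_1)+\Xi+c_1\sqrt n$, then
\[
D\ge\exp\big(-n(u-\tfrac12+\sC(P_1))-c\sqrt n\big).
\]
\end{lemma}

\begin{IEEEproof}
Let $t=1/u$. For $s>0$, put $f_s=\mu*\phi_s-\phi_{P_1+s}$ and $F(s)=\|f_s\|_2^2$. At the point $X+\sqrt tZ$, the logarithm of $(\mu*\phi_t)/\phi_{P_1+t}$ equals
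\[
\imath_{uP_1}(\sqrt uX;\sqrt uX+Z)-\jmath_u.
\]
By \eqref{eq:dens} and Lemma~\ref{lem:spec}, for large $c_1$ this is at least $\sqrt n$ with probability at least $\eta/2$. Hence $\int(-f_t)^+=\int f_t^+\ge\eta/4$.

Since $(-f_t)^+\le\phi_{P_1+t}$, at least $\eta/8$ of this mass lies in the centered ball of squared radius $n(P_1+t)+c\sqrt n$. Bounding the volume of the ball and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:Ft}
F(t)\ge\big(2\pi e(P_1+t)\big)^{-n/2}e^{-c\sqrt n}=(2/e)^{n/2}e^{-c\sqrt n}\,\|\phi_{P_1+t}\|_2^2.
\end{equation}

For any law $\nu$ we have $\|\nu*\phi_s\|_2^2=\E\,\phi_{2s}(W-W')$, where $W$ and $W'$ are independent with law $\nu$. Since $\phi_t\le2^{n/2}\phi_{2t}$, it follows that $\|\nu*\phi_{t/2}\|_2\le2^{n/4}\|\nu*\phi_t\|_2$. Applying this to $\mu$ and to $\mathcal N(0,P_1I)$ gives
\[
\sqrt{F(t/2)}\le2^{n/4}\big(\sqrt{F(t)}+2\|\phi_{P_1+t}\|_2\big).
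\]
By \eqref{eq:Ft}, therefore, $F(t/2)\le e^{n/2+c\sqrt n}F(t)$.

By Plancherel's theorem, $F(s)=(2\pi)^{-n}\int|\hat\mu(w)-\hat\phi_{P_1}(w)|^2e^{-s\|w\|^2}dw$, so $\log F$ is convex. Extrapolating from $t/2$ and $t$ to $1$ gives
\[
F(1)\ge F(t)\big(F(t)/F(t/2)\big)^{2(u-1)}\ge F(t)\,e^{-(u-1)n-c\sqrt n}.
\]
Both $p$ and $q$ are at most $(2\pi)^{-n/2}$, so
\[
D\ge\int(\sqrt p-\sqrt q)^2\ge\tfrac14(2\pi)^{n/2}F(1).
\]
The lemma now follows from \eqref{eq:Ft} and $t\le1$.
\end{IEEEproof}

\section{Proofs of the Main Results}\label{app:final}
\subsection{Proof of Theorem~\ref{th:loss}}
Here $\Xi=n\Delta+o(n)$ with $\Delta>0$, and the lower bound on $R_2$ is equivalent to $u_0<a$.

Consider any slot in \eqref{eq:C1}. Either $D_k>1$, or the last two lemmas are available with $d=1$. In the latter case, apply Lemma~\ref{lem:deconv} with $u$ slightly above $u_0$. If $E^\star<\infty$, also apply Lemma~\ref{lem:tilt} with $\lambda$ slightly above the solution of $\Lambda'(\lambda)=\Delta$. By continuity, $D_k\ge e^{-n\Eu_c-o(n)}$ uniformly in $k$. Thus
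\[
N\sC(P_1)-\log M_1\ge Ke^{-n\Eu_c-o(n)}-c\sqrt N.
\]
Average this bound with \eqref{eq:C2}, and use \eqref{eq:shannon}, $K=Ne^{-o(n)}$ and $L_1=N\sC(P_1)+O(\sqrt N)$. This proves \eqref{eq:lower}.

For \eqref{eq:upper}, apply Proposition~\ref{prop:ach} with $\omega=n^{1/4}$ and the maximizing $\lambda>0$ in \eqref{eq:Ec}. Since $\log M_2\le L_2-4\log n$, the $Q$-term in \eqref{eq:shortcond} is at most $\epsilon_2-\log n/(c\sqrt n)$. So \eqref{eq:shortcond} holds for large $n$. We have $\bar D=e^{-n\El_c+o(n)}$, and \eqref{eq:H1} bounds $\bar H$. Letting $\theta\to0$ sufficiently slowly in \eqref{eq:achM1} proves \eqref{eq:upper}. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:threshold}}
Theorem~\ref{th:loss} applies with $R_2=\sC(P_2)$. If $\alpha\le N^{-1/2}$, the packing term in \eqref{eq:upper} is $o(\sqrt N)$ because $\Er>0$. Part 1 follows from \eqref{eq:upper} and the single-user converse. Part 2 follows from \eqref{eq:lower}, since $\sqrt{Nn}=N^{1/2+o(1)}$ for finite $\kappa$.

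For part 3, condition \eqref{eq:range} says that $\Delta\le\Lambda'(1)$. So $\Delta=\Lambda'(\lambda)$ for some $\lambda\in(0,1]$, and we must check that $s_\lambda<a$. Put $x=\lambda\rho$. From $\rho(u_0-1)=e^{2\Delta}-1\ge2\Lambda'(\lambda)$ we obtain
\[
(1+x)^2u_0\ge1+2\lambda+x+\lambda x+x^2.
\]
Consequently,
\[
(1+x)^2(3u_0-2s_\lambda)\ge1+(2\lambda+x)(1-\lambda)-2\lambda^2x+3x^2\ge1-2x+3x^2>0.
\]
Thus $s_\lambda<\frac32u_0\le(1+P_2)u_0=a$, and $\El_c=\Eu_c$. For constant $\alpha$, either additional hypothesis gives $\min\{\El_c,\Er\}=\min\{\Eu_c,\Esp\}$. For $\kappa<1/(2E)$, the bounds \eqref{eq:lower} and \eqref{eq:upper} are then both $N^{1-\kappa E+o(1)}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:second}}
We have $K\ge n$ and $\log K=o(n)$. Fix $\gamma\in(0,1/2)$. For $P\in\{P_1,S\}$, put
\[
\lambda_P=\sqrt{\frac{\log K}{n\sV(P)}},\qquad\tau_P=\sqrt{n\sV(P)\log K}.
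\]
Then $\lambda_P\to0$, $\lambda_P\tau_P=\log K$ and $n\Lambda_P(\pm\lambda_P)=(\frac12+o(1))\log K$.

\emph{Achievability.} Let $M_2$ be the largest integer with
\[
\log M_2\le\min\big\{L_2-4\log n,\ nR^\circ-(1+\gamma)\tau_{P_1},\ n\sC(S)-(1+\gamma)\tau_S\big\}.
\]
Taking $\lambda=\lambda_S$ in \eqref{eq:H2} gives $\bar H\le\sqrt n\,K^{-1/2-\gamma+o(1)}$.

If $\sC(P_2)<R^\circ$, use Proposition~\ref{prop:ach} with $\omega=n^{1/4}$ and a small fixed $\lambda$. Condition \eqref{eq:shortcond} holds as before, and $\bar D\le e^{-n/c}$.

If $\sC(P_2)\ge R^\circ$, use $\omega=(\log n)^{1/4}$ and $\lambda=\lambda_{P_1}$. Both terms on the left of \eqref{eq:shortcond} tend to zero. Since $\lambda\omega\sqrt n=o(\log K)$, we get $\bar D\le\sqrt n\,K^{-1/2-\gamma+o(1)}$.

In both cases $K(\bar D+\bar H)=o(\sqrt N)$. For a sufficiently small fixed $\theta$, \eqref{eq:achM1} gives $\Gamma(M_2)\le\delta\sqrt N$.

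\emph{Converse.} Take any code with $\log M_1\ge L_1-\delta\sqrt N$. The first bound in \eqref{eq:second} is the single-user converse.

By \eqref{eq:C1}, some slot has
\begin{equation}\label{eq:smallD}
D\le c\sqrt N/K=c\sqrt n\,K^{-1/2}.
\end{equation}
This is bounded by a constant, since $K\ge n$. Suppose that $\Xi\le(1-2\gamma)\tau_{P_1}$, and take $\lambda=(1-\gamma)\lambda_{P_1}$. Then $s_\lambda\to1<a$ and
\[
n\Lambda'(\lambda)=(1-\gamma+o(1))\tau_{P_1}\ge\Xi+c_1\sqrt n.
\]
Lemma~\ref{lem:tilt} gives $D\ge\sqrt n\,K^{-(1-\gamma)^2/2-o(1)}$, which contradicts \eqref{eq:smallD} for large $n$. Hence $\log M_2\le nR^\circ-(1-2\gamma)\tau_{P_1}$.

The third bound is needed only if $\sC(S)\le\min\{\sC(P_2),R^\circ\}$. In that case $n=K^{o(1)}$, and \eqref{eq:C2} gives
\[
\epsilon^*(\lceil M_2/c\rceil)\le c\alpha^{-1}n^3K^{-1/2}=K^{-1/2+o(1)}.
\]
Since $\epsilon^*$ is nondecreasing, \eqref{eq:md} implies that $\log M_2\le n\sC(S)-(1-\gamma)\tau_S$ for large $n$.

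Letting $\gamma\to0$ in both directions proves \eqref{eq:second}. \hfill$\blacksquare$

\end{document}
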